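\documentclass[11pt]{amsart}

\usepackage{times,amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Kaczmarz Algorithm, Excess and Frame Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Czaja and Tanis proved that a Riesz basis of unit vectors along which the Kaczmarz algorithm always converges must be orthonormal. We extend their theorem to arbitrary redundancy and to nonzero error, for sequences of unit vectors in a separable, infinite dimensional Hilbert space. A bounded operator $S$ is the frame operator of an effective sequence if and only if $S-I$ is a sum of rank one projections, and the number of summands is the excess of the sequence. In particular, effective tight frames exist exactly for the bounds $B=1$ and $B\ge 2$. For each possible pair of optimal frame bounds we also compute the infimum of the worst-case relative error of the algorithm, both among Riesz bases and among inexact frames. For tight frames with bound $1<B<2$ it equals $(2-B)^2/(2+B)^2$.
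\end{abstract}

\maketitle

\section{Introduction}

The method of Kaczmarz \cite{K} dates from 1937. It solves a linear system by projecting onto the solution hyperplanes of the equations, one after another, and it underlies the algebraic reconstruction technique of tomography \cite{GBH}. Kwapie\'n and Mycielski \cite{KM} studied a version in which there are infinitely many equations and each is used once. Given unit vectors $\{e_n\}_{n=0}^\infty$ in a Hilbert space $\HH$, and $x\in\HH$, put $x_{-1}=0$ and
\begin{equation}\label{alg}
x_n=x_{n-1}+\ip{x-x_{n-1}}{e_n}\,e_n,\qquad n\ge 0 .
\end{equation}
The norms $\|x-x_n\|$ do not increase, and we call
$$
\rho=\sup_{\|x\|=1}\ \lim_{n\to\infty}\|x-x_n\|
$$
the \emph{error} of the sequence. The sequence is \emph{effective} if $\rho=0$. Following Czaja and Tanis \cite{CT}, it is \emph{almost effective} if $\rho<1$.

In \cite{KM} effectiveness was shown to be equivalent to the Parseval frame property of a recursively defined auxiliary sequence. Haller and Szwarc \cite{HS} expressed it through the inverse of the triangular part of the Gram matrix. Szwarc \cite{S} proved that every Parseval frame whose first vector has norm one is the auxiliary sequence of an effective sequence.

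Czaja and Tanis turned to the frame properties of $\{e_n\}$ itself. They showed that an effective Riesz basis is orthonormal \cite[Theorem 4.3]{CT}, and that an almost effective Bessel sequence is a frame \cite[Proposition 3.2]{CT}. The first of these results motivated the dual Kaczmarz algorithm of \cite{ACHVW}, and it was carried over to Hilbert $C^*$-modules in \cite{ABW}. Recently Berner, Herr and Jorgensen \cite{BHJ} asked which properties of frames effective sequences share, and they examined the stationary case.

The theorem of Czaja and Tanis concerns sequences with no redundancy and no error. We remove both restrictions. Throughout, $\HH$ is separable and infinite dimensional, and the $e_n$ are unit vectors.

Our first result is that for every effective sequence of excess $d\in\{0,1,\dots,\infty\}$ there are exactly $d$ unit vectors $f_k$ such that
\begin{equation}\label{main}
\forall\; x\in\HH,\quad \sum_{n=0}^\infty|\ip{x}{e_n}|^2=\|x\|^2+\sum_k|\ip{x}{f_k}|^2 .
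\end{equation}
Conversely, every finite or countable family of unit vectors $f_k$ occurs in this way. No Bessel condition is needed, and both sides may be infinite. The case $d=0$ contains \cite[Theorem 4.3]{CT}. For general $d$ we obtain a description of all frame operators of effective sequences, and a gap: an effective sequence is either an orthonormal basis, or it has no Bessel bound smaller than $2$.

Our second result is a dichotomy for every error $\rho<1$. Either $\{e_n\}$ is a Riesz basis with bounds
$$
\frac{1-\rho}{1+\rho}\qquad\text{and}\qquad\frac{1+\rho}{1-\rho},
$$
or it is not minimal and each of its Bessel bounds $B$ satisfies
$$
B\ \ge\ 2\,\frac{1-\sqrt\rho}{1+\sqrt\rho}.
$$
The lower frame inequality with constant $(1-\rho)/(1+\rho)$ holds in both cases; the proof in \cite{CT} gives $(1-\rho^2)/4$. We show that these inequalities are sharp for all frame bounds simultaneously: they determine the infimum of $\rho$ over Riesz bases, and over inexact frames, with any given optimal bounds. For example, the infimum over tight frames with bound $B\in(1,2)$ is $(2-B)^2/(2+B)^2$. It tends to $1/9$ as $B\downarrow1$, although the error is $0$ when $B=1$.

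Section \ref{s:2} fixes notation and collects the basic identities. Section \ref{s:3} proves \eqref{main} and its converse, and Section \ref{s:4} proves the dichotomy. In Section \ref{s:5} we construct the frames that show sharpness. Section \ref{s:6} contains consequences for linear systems.

\section{Preliminary Results}\label{s:2}

The optimal bounds $A$ and $B$ of a sequence $\{e_n\}$ are the infimum and the supremum of $\sum_n|\ip{x}{e_n}|^2$ over $\|x\|=1$. The sequence is \emph{Bessel} if $B<\infty$, a \emph{frame} if also $A>0$, and a \emph{tight frame} if moreover $A=B$. The \emph{frame operator} of a Bessel sequence is $Sx=\sum_n\ip{x}{e_n}e_n$. A \emph{Riesz basis} with bounds $A,B>0$ is a complete sequence such that
$$
A\sum|c_n|^2\le\Big\|\sum c_ne_n\Big\|^2\le B\sum|c_n|^2
$$
for finitely supported $c$. Its optimal Riesz bounds and frame bounds coincide. Any other frame is called \emph{inexact}.

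The \emph{excess} of a sequence \cite{BCHL} is the supremum of the sizes of the finite sets of terms that can be deleted without changing the closed span. Sequences of excess $0$ are called \emph{minimal}; every Schauder basis is minimal.

We write $P_Z$ for the orthogonal projection onto a closed subspace $Z$. If $u$ is a unit vector or zero, we write $P_u=\ip{\cdot}{u}u$ and $Z\ominus u=Z\cap u^\perp$. Sums of projections converge strongly and may be finite or empty. We shall use the following theorem to make one of our conditions explicit.

\begin{theorem}[Kaftal, Ng, Zhang \cite{KNZ}]\label{knz}
Let $R$ be a bounded positive operator on $\HH$, and let
$$
a=\Tr\big((R-I)\chi_{(1,\infty)}(R)\big),\qquad b=\Tr\big((I-R)\chi_{(0,1)}(R)\big).
$$
Then $R$ is a sum of projections if and only if either $a=\infty$, or $b\le a<\infty$ and $a-b$ is an integer.
\end{theorem}

For $m\le n$ put
$$
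T_{m,n}=(I-P_{e_{n-1}})\cdots(I-P_{e_m}),\qquad T_n=T_{0,n},
$$
with $T_{m,m}=I$. Then $x-x_n=T_{n+1}x$. The space $V_n=\spn\{e_0,\dots,e_{n-1}\}$ reduces $T_n$, and $T_n$ is the identity on $V_n^\perp$.

Consider any unit vectors $u_1,\dots,u_k$, and let $T=(I-P_{u_k})\cdots(I-P_{u_1})$. Given $x$, define recursively $c_j=\ip{x-\sum_{i<j}c_iu_i}{u_j}$. As in \cite{KM}, induction and the Pythagorean theorem give
\begin{equation}\label{km}
x-Tx=\sum_{j=1}^kc_ju_j,\qquad \|x\|^2-\|Tx\|^2=\sum_{j=1}^k|c_j|^2 .
\end{equation}
Most of our estimates involve the function
$$
\varphi(t)=\frac{1-t}{1+t},\qquad t>-1,
$$
which is decreasing and equal to its own inverse.

\begin{lemma}\label{julia}
Let $t\ge0$. If $\|Tx\|\le t\|x\|$ or $\|T^*x\|\le t\|x\|$, then
$$
\sum_{j=1}^k|\ip{x}{u_j}|^2\ge\varphi(t)\|x\|^2 .
$$
If $\lim_n\|T_{m,n}x\|\le t\|x\|$, then $\sum_{j\ge m}|\ip{x}{e_j}|^2\ge\varphi(t)\|x\|^2$.
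\end{lemma}

\begin{proof}
Reversing the order of the vectors replaces $T$ by $T^*$, so it suffices to treat $T$. We may assume that $\|x\|=1$ and $s=\|Tx\|\le t<1$. By \eqref{km},
$$
(1-s)^2\le|\ip{x-Tx}{x}|^2=\Big|\sum_jc_j\ip{u_j}{x}\Big|^2\le(1-s^2)\sum_j|\ip{x}{u_j}|^2 .
$$
Hence the last sum is at least $\varphi(s)\ge\varphi(t)$. The second assertion follows by letting $n\to\infty$.
\end{proof}

\begin{remark}\upshape
The polynomial $\Theta(z)=(I-(1-z)P_{u_k})\cdots(I-(1-z)P_{u_1})$ is a Blaschke--Potapov product \cite{P} with $\Theta(0)=T$, $\Theta(1)=I$ and $\Theta'(1)=\sum_jP_{u_j}$. Lemma \ref{julia} is the classical boundary Schwarz inequality (see \cite{Oss}) for $\ip{\Theta(z)x}{x}$. When $T=0$ one can divide $\Theta$ by $z$, which lowers $\Theta'(1)$ by $I$. This suggests \eqref{main}, but our proofs use no function theory.
\end{remark}

\section{Effective Sequences}\label{s:3}

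We study an effective sequence through the subspaces that its tails recover. For any sequence of unit vectors, let
$$
Z_n=\{x\in\HH:\ \lim_{m\to\infty}\|T_{n,m}x\|=0\},\qquad W_n=\overline{\spn}\{e_k:k\ge n\}.
$$
The subspace $Z_n$ is closed because the $T_{n,m}$ are contractions. Effectiveness means that $Z_0=\HH$.

By \eqref{km}, each $z\in Z_n$ has an expansion $z=\sum_{k\ge n}c_ke_k$ with $\sum|c_k|^2=\|z\|^2$. In particular $Z_n\subset W_n$. For $z=P_{Z_n}x$ we have $\|z\|^2=\sum_{k\ge n}c_k\ip{e_k}{x}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
\|P_{Z_n}x\|^2\le\sum_{k\ge n}|\ip{x}{e_k}|^2 .
\end{equation}

\begin{theorem}\label{th:eff}
Let $\{e_n\}_{n=0}^\infty$ be an effective sequence with excess $d\le\infty$. Then \eqref{main} holds for some family of exactly $d$ unit vectors $f_k$. If $d<\infty$, then $\{e_n\}_{n\ge N}$ is orthonormal for some $N$. If $d=0$, then $\{e_n\}_{n=0}^\infty$ is an orthonormal basis.
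\end{theorem}

\begin{proof}
A vector $x$ belongs to $Z_n$ if and only if $(I-P_{e_n})x\in Z_{n+1}$. Therefore
\begin{equation}\label{rec}
Z_n=\CC e_n\oplus(Z_{n+1}\ominus e_n).
\end{equation}
Let $f_n$ be the normalization of $P_{Z_{n+1}}e_n$ if this vector is nonzero, and let $f_n=0$ otherwise. For $z\in Z_{n+1}$ we have $\ip{z}{e_n}=\ip{z}{P_{Z_{n+1}}e_n}$, so $Z_{n+1}\ominus e_n=Z_{n+1}\ominus f_n$. Thus \eqref{rec} says that
$$
P_{Z_n}-P_{e_n}=P_{Z_{n+1}}-P_{f_n}.
$$
Summing, and using $Z_0=\HH$, we obtain
\begin{equation}\label{tel}
\sum_{k<n}P_{e_k}+P_{Z_n}=I+\sum_{k<n}P_{f_k}.
\end{equation}
Evaluate both quadratic forms at $x$. If $\sum_k|\ip{x}{e_k}|^2<\infty$, then $P_{Z_n}x\to0$ by \eqref{tail}. If this series diverges, then \eqref{tel} shows that $\sum_k|\ip{x}{f_k}|^2$ diverges too. In both cases \eqref{main} follows.

It remains to count the nonzero $f_k$. Let $d'$ be their number, and let $d_n$ be the number of those with $k<n$. By \eqref{tel}, the projection $I-P_{Z_n}$ has finite rank and trace $n-d_n$. Since $Z_n\subset W_n$, the space $\HH/W_n$ has dimension at most $n-d_n$. It is spanned by the images of $e_0,\dots,e_{n-1}$, because $W_0=\HH$. So at least $d_n$ of these vectors can be deleted without changing the closed span, and hence $d\ge d'$.

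Now suppose that $d'<\infty$, and choose $N$ such that $f_n=0$ for $n\ge N$. For such $n$, formula \eqref{rec} reads $Z_n=\CC e_n\oplus Z_{n+1}$. It follows that $\{e_n\}_{n\ge N}$ is orthonormal, and that $W_n=Z_n$ has codimension $n-d'$ for $n\ge N$. Suppose that the terms indexed by a finite set $F$ can be deleted, and take $n\ge N$ larger than all elements of $F$. The $n-|F|$ remaining vectors among $e_0,\dots,e_{n-1}$ span $\HH/W_n$, so $|F|\le d'$. Hence $d=d'$. When $d=0$ we may take $N=0$.
\end{proof}

There is no further restriction on the vectors $f_k$.

\begin{theorem}\label{th:conv}
For every empty, finite or countable family $f_1,f_2,\dots$ of unit vectors in $\HH$ there is an effective sequence satisfying \eqref{main}. Its excess is the number of the $f_k$.
\end{theorem}

\begin{proof}
We construct the vectors $e_n$ together with closed subspaces $Y_n$ of finite codimension, starting from $Y_0=\HH$. As soon as $Y_m$ is defined, we fix a dense sequence $\{y_{m,j}\}_{j\ge0}$ in it. At step $n$ we choose a unit vector $e_n\in Y_n$ and a space $Y_{n+1}\supset Y_n\ominus e_n$. Since $(I-P_{e_n})Y_n=Y_n\ominus e_n$, this guarantees that
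\begin{equation}\label{incl}
T_{m,n}Y_m\subset Y_n,\qquad m\le n.
\end{equation}
The choices are as follows.

Suppose that $n=2k-1$ and that the family has a $k$th member. Choose $e_n$ so that $P_{Y_n}f_k\in\CC e_n$. Then $f_k\perp Y_n\ominus e_n$, and we set $Y_{n+1}=(Y_n\ominus e_n)\oplus\CC f_k$.

For all other $n$ we set $Y_{n+1}=Y_n\ominus e_n$. If $n=2^{m+1}(2j+1)$ with $m,j\ge0$, and $T_{m,n}y_{m,j}\ne0$, let $e_n$ be the normalization of $T_{m,n}y_{m,j}$. It lies in $Y_n$ by \eqref{incl}. In the remaining cases let $e_n$ be any unit vector of $Y_n$. Such a vector exists because $\HH$ is infinite dimensional.

For $n=2^{m+1}(2j+1)$ we have arranged that $T_{m,n+1}y_{m,j}=0$. Since $Z_m$ is closed, $Y_m\subset Z_m$ for every $m$. In particular $Z_0=\HH$, so the sequence is effective. The construction also gives
$$
\sum_{k<n}P_{e_k}+P_{Y_n}=I+\sum_{2k-1<n}P_{f_k}.
$$
As $\|P_{Y_n}x\|\le\|P_{Z_n}x\|$, we deduce \eqref{main} from \eqref{tail} exactly as before.

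Finally, summing $\sum_k|\ip{x}{f_k}|^2$ over an orthonormal basis of vectors $x$ gives the number of the $f_k$. So \eqref{main} determines this number, and by Theorem \ref{th:eff} it is the excess.
\end{proof}

\begin{corollary}\label{cor:S}
For a bounded operator $S$ on $\HH$ the following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is the frame operator of an effective Bessel sequence.
\item[(ii)] $S-I$ is a sum of rank one projections.
\item[(iii)] $S\ge I$, and the numbers
$$
a=\Tr\big((S-2I)\chi_{(2,\infty)}(S)\big),\qquad b=\Tr\big((2I-S)\chi_{(1,2)}(S)\big)
$$
satisfy either $a=\infty$, or $b\le a<\infty$ with $a-b$ an integer.
\end{enumerate}
Every effective sequence with frame operator $S$ has excess $\Tr(S-I)$.
\end{corollary}

\begin{proof}
Theorems \ref{th:eff} and \ref{th:conv} give the equivalence of (i) and (ii), and the formula for the excess. Every projection is a sum of rank one projections, so (ii) and (iii) are equivalent by Theorem \ref{knz}.
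\end{proof}

\begin{corollary}\label{cor:gap}
An effective sequence with a Bessel bound smaller than $2$ is an orthonormal basis. An effective tight frame with bound $B$ exists if and only if $B=1$ or $B\ge2$.
\end{corollary}

\begin{proof}
If the excess is positive, put $x=f_k$ in \eqref{main}; the right side is then at least $2$. This proves the first assertion and the necessity in the second. If $B=1$ or $B\ge2$, then $S=BI$ satisfies condition (iii) of Corollary \ref{cor:S}.
\end{proof}

\section{Almost Effective Sequences}\label{s:4}

We now allow a positive error. Both theorems of this section are proved by estimating $T_n$ on $V_n$ and applying the following lemma.

\begin{lemma}\label{riesz}
Suppose that $e_0,\dots,e_{n-1}$ are linearly independent and that $\|T_n|_{V_n}\|\le r<1$. Then for all scalars $c_0,\dots,c_{n-1}$,
$$
\varphi(r)\sum_{k<n}|c_k|^2\le\Big\|\sum_{k<n}c_ke_k\Big\|^2\le\frac1{\varphi(r)}\sum_{k<n}|c_k|^2 .
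$$
\end{lemma}

\begin{proof}
Since $I-T_n$ is invertible on $V_n$, there is $w\in V_n$ with $w-T_nw=\sum c_ke_k$. By homogeneity assume that $\|w\|=1$, and put $s=\|T_nw\|\le r$. By linear independence the $c_k$ are the coefficients in \eqref{km}, so $\sum|c_k|^2=1-s^2$. Now divide the inequalities $(1-s)^2\le\|w-T_nw\|^2\le(1+s)^2$ by $1-s^2$.
\end{proof}

\begin{theorem}\label{th:min}
Let $\{e_n\}_{n=0}^\infty$ have error $\rho<1$. Then
\begin{equation}\label{lower}
\forall\; x\in\HH,\quad\sum_{n=0}^\infty|\ip{x}{e_n}|^2\ge\frac{1-\rho}{1+\rho}\,\|x\|^2 .
\end{equation}
If $\{e_n\}$ is minimal, then it is a Riesz basis with bounds $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$.
\end{theorem}

\begin{proof}
Inequality \eqref{lower} is Lemma \ref{julia}, and it implies completeness. Suppose that the sequence is minimal, and choose vectors $h_j$ with $\ip{h_j}{e_k}=\delta_{jk}$. Fix $n$ and $v\in V_n$, and put
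$$
y=\sum_{j<n}\ip{v}{e_j}h_j .
$$
Then $w=y-v$ is orthogonal to $V_n$, and $y\perp e_k$ for $k\ge n$. The second property gives $T_m^*y=T_n^*y$ for $m\ge n$. Hence, for every $x$,
$$
|\ip{T_n^*y}{x}|=\lim_{m\to\infty}|\ip{y}{T_mx}|\le\rho\|y\|\|x\| .
$$
Thus $\|T_n^*y\|\le\rho\|y\|$. Since $T_n^*y=T_n^*v+w$ and $T_n^*v\in V_n$, this reads
$$
\|T_n^*v\|^2+\|w\|^2\le\rho^2\big(\|v\|^2+\|w\|^2\big).
$$
Therefore $\|T_n^*v\|\le\rho\|v\|$. So $\|T_n|_{V_n}\|\le\rho$ for every $n$, and Lemma \ref{riesz} completes the proof.
\end{proof}

\begin{example}\upshape
Both Riesz bounds can be attained at once. Let $\{h_n\}$ be an orthonormal basis, let $0<s<1$, and put $e_0=h_0$ and $e_n=se_{n-1}+\sqrt{1-s^2}\,h_n$. The Gram matrix $(s^{|m-n|})$ is the Toeplitz matrix of the Poisson kernel, so the optimal bounds are $\varphi(s)$ and $1/\varphi(s)$. For $n\ge1$ we have $T_nx\perp e_{n-1}$ and $h_n\perp V_n$, whence $\ip{T_nx}{e_n}=\sqrt{1-s^2}\,\ip{x}{h_n}$. By \eqref{km}, $\lim\|T_nx\|^2=s^2\sum_{n\ge1}|\ip{x}{h_n}|^2$. Thus $\rho=s$.
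\end{example}

For sequences that are not minimal, the gap in Corollary \ref{cor:gap} persists. We shall find a vector that is contracted both by the adjoint of an initial product and by the complementary tail, so that Lemma \ref{julia} applies to it twice.

\begin{theorem}\label{th:red}
Let $\{e_n\}_{n=0}^\infty$ have error $\rho<1$ and Bessel bound $B$. If $\{e_n\}$ is not minimal, then
$$
B\ge2\,\frac{1-\sqrt\rho}{1+\sqrt\rho}.
$$
Equivalently, either $B\ge2$ or $\rho\ge\big(\frac{2-B}{2+B}\big)^2$.
\end{theorem}

\begin{proof}
Suppose that $B<2\varphi(\sqrt\rho)$, and choose $r\in(\sqrt\rho,1)$ with $B<2\varphi(r)$. We prove by induction on $n$ that
\begin{equation}\label{ind}
\dim V_n=n\qquad\text{and}\qquad\|T_n^*v\|<r\|v\|\quad\text{for all }v\in V_n\setminus\{0\}.
\end{equation}
By Lemma \ref{riesz}, this makes $\{e_n\}$ minimal, which proves the theorem.

For $n=0$ there is nothing to prove. Assume \eqref{ind}, and put
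$$
R=T_nT_n^*-r^2I .
$$
The space $V_n$ reduces $R$. On $V_n$ the operator $R$ is negative definite, and on $V_n^\perp$ it equals $(1-r^2)I$. Hence $R$ is invertible and maps $V_{n+1}$ onto itself. Let $y=R^{-1}e_n\in V_{n+1}$.

We claim that $\ip{Ry}{y}>0$. Otherwise
\begin{equation}\label{head}
\|T_n^*y\|\le r\|y\| .
\end{equation}
For $m>n$, apply $T_{n,m}$ to the identity $T_nT_n^*y=r^2y+e_n$. Since $T_{n,m}e_n=0$, we get $T_mT_n^*y=r^2T_{n,m}y$. Consequently
\begin{equation}\label{tl}
\lim_{m\to\infty}\|T_{n,m}y\|\le\frac{\rho}{r^2}\|T_n^*y\|\le\frac\rho r\|y\|\le r\|y\| .
\end{equation}
Applying Lemma \ref{julia} to \eqref{head} and to \eqref{tl} gives
$$
B\|y\|^2\ge\sum_{k<n}|\ip{y}{e_k}|^2+\sum_{k\ge n}|\ip{y}{e_k}|^2\ge2\varphi(r)\|y\|^2 .
$$
As $y\ne0$, this contradicts the choice of $r$. The claim is proved.

The claim shows that $y\notin V_n$, so $\dim V_{n+1}=n+1$. Next let $w$ be a nonzero vector in $V_{n+1}\ominus e_n$. Then $\ip{Ry}{w}=\ip{e_n}{w}=0$, and in particular $y$ and $w$ are linearly independent. If we had $\ip{Rw}{w}\ge0$, the form of $R$ would be nonnegative on the plane spanned by $y$ and $w$. This is impossible, because the plane contains a nonzero vector of $V_n$, which has codimension one in $V_{n+1}$. Hence $\|T_n^*w\|<r\|w\|$.

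Finally, for $v\in V_{n+1}$ we have $T_{n+1}^*v=T_n^*w$, where $w=(I-P_{e_n})v$ lies in $V_{n+1}\ominus e_n$ and $\|w\|\le\|v\|$. This gives \eqref{ind} for $n+1$.
\end{proof}

\section{Frames with Prescribed Bounds}\label{s:5}

A frame of unit vectors that is not orthonormal has $B>1$. If it is also a Riesz basis, then $A<1$, because its Gram matrix minus $I$ is a nonzero self-adjoint matrix with zero diagonal. We determine the least error for all these values of $A$ and $B$. Put
$$
\psi(B)=\Big(\frac{2-B}{2+B}\Big)^2\quad\text{for }1<B\le2,\qquad\psi(B)=0\quad\text{for }B>2 .
$$

\begin{theorem}\label{th:sharp}
Let $0<A\le B<\infty$ and $B>1$. Consider the frames of unit vectors for $\HH$ with optimal bounds $A$ and $B$.
\begin{enumerate}
\item[(a)] The infimum of the error over all such inexact frames is
$$
\max\Big\{\frac{1-A}{1+A},\ \psi(B)\Big\}.
$$
\item[(b)] If $A<1$, the infimum of the error over all such Riesz bases is
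$$
\max\Big\{\frac{1-A}{1+A},\ \frac{B-1}{B+1}\Big\}.
$$
\end{enumerate}
\end{theorem}

The examples are assembled from finite pieces. A \emph{block} is an ordered basis $u_1,\dots,u_k$ of unit vectors in a finite dimensional Hilbert space. Its \emph{eigenvalues} are those of its frame operator $S$. Its \emph{deviation} is $\|T-\varphi(S)\|$, where $T=(I-P_{u_k})\cdots(I-P_{u_1})$ and $\varphi(S)=(I-S)(I+S)^{-1}$. If we concatenate blocks lying in orthogonal spaces, their lists of eigenvalues are joined, and the new deviation is the largest of the old ones.

The next lemma uses the classical example behind the unboundedness of triangular truncation \cite{KP}. Oswald \cite{O} used this unboundedness to produce slow convergence of relaxation methods.

\begin{lemma}\label{block}
Let $\lambda>0$ and $0<\varepsilon<1$. There is a block with deviation at most $\varepsilon$ that has $\lambda$ as an eigenvalue, and whose eigenvalues all lie in $[\lambda,1+\varepsilon]$ if $\lambda\le1$, and in $[1-\varepsilon,\lambda]$ if $\lambda>1$.
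\end{lemma}

\begin{proof}
We first estimate the deviation of an arbitrary block. Let $Lx=(\ip{x}{u_j})_{j=1}^k$, so that $S=L^*L$ and $G=LL^*$ is the Gram matrix. As in \cite{HS}, let $M$ be the lower triangular part of $G$, including the diagonal. The coefficients in \eqref{km} satisfy $Mc=Lx$, so $T=I-L^*M^{-1}L$. Put
$$
N=\tfrac12(M+M^*)=\tfrac12(I+G)\ge\tfrac12I .
$$
Then $\|M^{-1}\|\le2$, $\|N^{-1}\|\le2$, and $I-L^*N^{-1}L=I-2S(I+S)^{-1}=\varphi(S)$. Therefore
\begin{equation}\label{dev}
\|T-\varphi(S)\|=\|L^*N^{-1}(M-N)M^{-1}L\|\le2\|S\|\,\|M-M^*\| .
\end{equation}

Let $K$ and $K'$ be the $k\times k$ matrices with zero diagonal and with off-diagonal entries $1/|p-q|$ and $1/(p-q)$, respectively. They are sections of the Toeplitz matrices with symbols
$$
\sum_{j\ne0}\frac{e^{ij\theta}}{|j|}=-2\log|1-e^{i\theta}|>-2,\qquad\sum_{j\ne0}\frac{e^{ij\theta}}{j}=i(\pi-\theta),
$$
where $0<\theta<2\pi$. Hence $K\ge-2I$ and $\|K'\|\le\pi$. The largest eigenvalue $\kappa$ of $K$ is at least the average row sum $\frac2k\sum_{j=1}^{k-1}\frac{k-j}{j}$, which tends to infinity with $k$.

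Put $\tau=(\lambda-1)/\kappa$ and $G=I+\tau K$. Then $\lambda$ is an eigenvalue of $G$, and all eigenvalues lie between $\lambda$ and $1-2\tau$. For large $k$ we have $2|\tau|\le\varepsilon$. Then $G$ is positive definite with unit diagonal, so it is the Gram matrix of a block, and that block has the same eigenvalues as $G$. Here $M-M^*=\tau K'$. By \eqref{dev} the deviation is at most $2\pi|\tau|\max\{\lambda,2\}$, which is at most $\varepsilon$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
The two maxima are smaller than $1$, and by Theorems \ref{th:min} and \ref{th:red} they are lower bounds for the error. Fix $\eta\in(0,1)$. We construct frames whose error exceeds them by at most $2\eta$. In the first two cases below the frames are automatically inexact, since $A>1$.

\medskip
\noindent\emph{Part {\rm(a)}, $1<A\le B\le2$.} With $p=\lambda(B-\lambda)$ we have
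$$
\varphi(\lambda)\varphi(B-\lambda)=\frac{1-B+p}{1+B+p}.
$$
For $\lambda\in[B-1,1]$ the number $p$ lies in $[B-1,B^2/4]$, so this expression lies in $[0,\psi(B)]$. Choose $\delta\in(0,B-1)$, with $\delta<B-A$ if $A<B$, so small that
$$
|\varphi(\lambda)\varphi(B-\lambda)|\le\psi(B)+\eta\qquad\text{for }\lambda\in J_0=[B-1-\delta,\,1+\delta].
$$
Let $J=[A-1,1+\delta]$ if $A<B$, and let $J=J_0$ if $A=B$. Define $\mu:J\to J$ by $\mu(\lambda)=B-\lambda$ on $J_0$ and $\mu(\lambda)=1$ on $J\setminus J_0$. For all $\lambda\in J$,
\begin{equation}\label{pair}
A\le\lambda+\mu(\lambda)\le B,\qquad|\varphi(\lambda)\varphi(\mu(\lambda))|\le\psi(B)+\eta .
\end{equation}
The sum $\lambda+\mu(\lambda)$ equals $A$ at $\lambda=A-1$, and it equals $B$ at $\lambda=1$.

The interval $J$ consists of positive numbers and contains $[1-\delta,1+\delta]$. So Lemma \ref{block} and concatenation yield blocks with arbitrarily small deviation, with all eigenvalues in $J$, and with any prescribed finite list from $J$ among their eigenvalues, multiplicities included. We choose such blocks $\beta_1,\beta_2,\dots$ recursively, where $\beta_j$ has deviation at most $2^{-j}\eta$.

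Let $\beta_1$ have $A-1$ and $1$ among its eigenvalues. Denote its space by $F_1$ and its frame operator by $D_1$. Suppose that a finite dimensional space $F_j$ and a positive operator $D_j$ on it, with spectrum in $J$, have been defined. Choose $\beta_{j+1}$ so that its eigenvalues include those of $\mu(D_j)$, with multiplicity, and at least one more. After a unitary identification, $\beta_{j+1}$ is a basis of a space $F_j\oplus F_{j+1}$ with $F_{j+1}\neq\{0\}$, and its frame operator is $\mu(D_j)\oplus D_{j+1}$, where $D_{j+1}$ has spectrum in $J$.

Identify $\HH$ with $\bigoplus_jF_j$, and let $\{e_n\}$ list the vectors of $\beta_1,\beta_2,\dots$ in order. The frame operator of this sequence is $\bigoplus_j(D_j+\mu(D_j))$. By \eqref{pair} and the choice of $\beta_1$, its optimal bounds are $A$ and $B$.

Regard the frame operator $S_j$ and the product $T^{(j)}$ of the block $\beta_j$ as operators on $\HH$. On the orthogonal complement of the block, both $T^{(j)}$ and $\varphi(S_j)$ are the identity, so $\|T^{(j)}-\varphi(S_j)\|\le2^{-j}\eta$. Both are contractions, and hence
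$$
\|T^{(j)}\cdots T^{(1)}-\varphi(S_j)\cdots\varphi(S_1)\|\le\eta .
$$
For $l<j$, the product $\varphi(S_j)\cdots\varphi(S_1)$ acts on $F_l$ as $\varphi(\mu(D_l))\varphi(D_l)$. By \eqref{pair} we conclude that
$$
\lim_{n\to\infty}\|T_nx\|\le(\psi(B)+2\eta)\|x\|
$$
whenever $x$ lies in a finite sum of the spaces $F_l$. These vectors are dense and the $T_n$ are contractions, so $\rho\le\psi(B)+2\eta$.

\medskip
\noindent\emph{Part {\rm(a)}, $1<A\le B$ and $B>2$.} Let $u$ be a unit vector. The operator $S=BI-(B-A)P_u$ satisfies condition (iii) of Corollary \ref{cor:S} with $a=\infty$. So it is the frame operator of a sequence with $\rho=0$.

\medskip
\noindent\emph{Part {\rm(a)}, $A\le1$.} The previous cases provide an inexact tight frame with bound $B$ and error at most $\psi(B)+2\eta$. Precede it, in an orthogonal space, by the block of Lemma \ref{block} with $\lambda=A$ and $\varepsilon=\min\{\eta,B-1\}$. The new frame is inexact and has optimal bounds $A$ and $B$. The product of the block has norm at most $\max\{\varphi(A),\varepsilon\}+\varepsilon$ on its space. Hence $\rho\le\max\{\varphi(A),\psi(B)\}+2\eta$.

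\medskip
\noindent\emph{Part {\rm(b)}.} Let $\varepsilon=\min\{\eta,1-A,B-1\}$. In three mutually orthogonal spaces, take the blocks of Lemma \ref{block} for $\lambda=A$ and $\lambda=B$, followed by an infinite orthonormal basis. This is a Riesz basis with optimal bounds $A$ and $B$. Its error is at most $\max_{[A,B]}|\varphi|+\varepsilon$, as required.
\end{proof}

Taking $A=B$ gives the quantitative counterpart of Corollary \ref{cor:gap}.

\begin{corollary}
For $1<B<2$, the infimum of the error over all tight frames of unit vectors for $\HH$ with bound $B$ is $\big(\frac{2-B}{2+B}\big)^2$.
\end{corollary}

\section{Applications}\label{s:6}

Let $\mathbf A$ be a matrix whose rows have norm one, and let $e_n$ be the adjoint of its $n$th row. The system $\mathbf Ax=b$ says that $\ip{x}{e_n}=b_n$ for all $n$, so \eqref{alg} is one pass of the Kaczmarz method, started at zero. Corollary 5.2 of \cite{CT} concerns matrices for which this pass solves the system for every $b\in\ell^2$, and such matrices are surjective. We can also treat overdetermined systems, where $b$ is restricted to the range.

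\begin{corollary}
Let $\mathbf A$ be a bounded matrix operator on $\ell^2$ with rows of norm one. Suppose that one pass recovers $x$ from $b=\mathbf Ax$ for every $x\in\ell^2$. Then $\mathbf A^*\mathbf A-I$ is a sum of projections. If, in addition, $\mathbf A$ is surjective or $\|\mathbf A\|<\sqrt2$, then $\mathbf A$ is unitary.

Conversely, let $\mathbf A$ be a bounded operator on $\ell^2$ such that $\mathbf A^*\mathbf A-I$ is a sum of projections. Then there is a partial isometry $W$, isometric on the range of $\mathbf A$, such that $W\mathbf A$ has rows of norm one and one pass recovers every $x\in\ell^2$ from $W\mathbf Ax$.
\end{corollary}

\begin{proof}
The frame operator of $\{e_n\}$ is $\mathbf A^*\mathbf A$, and surjectivity implies minimality. So the first part follows from Theorem \ref{th:eff} and Corollary \ref{cor:gap}. For the converse, Corollary \ref{cor:S} gives an effective sequence whose analysis operator $Lx=(\ip{x}{e_n})_n$ satisfies $L^*L=\mathbf A^*\mathbf A$. The range of $\mathbf A$ is closed, since $\mathbf A^*\mathbf A\ge I$. Define $W\mathbf Ax=Lx$, and let $W$ vanish on the orthogonal complement of this range.
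\end{proof}

For finite systems, upper estimates for the contraction in one sweep are given in \cite{OZ} and \cite{YD}. Our results supply a lower estimate that holds for every ordering of the equations. The examples in Section \ref{s:5} are infinite, and we do not claim that this estimate is sharp for finite matrices.

\begin{corollary}
Let $\mathbf A$ be an $m\times n$ matrix of rank $n<m$ with rows of norm one, and suppose that $\|\mathbf A\|^2<2$. For every ordering of the rows, the error operator $T=(I-P_{e_{m-1}})\cdots(I-P_{e_0})$ of one sweep satisfies
$$
\|T\|\ge\Big(\frac{2-\|\mathbf A\|^2}{2+\|\mathbf A\|^2}\Big)^2 .
$$
\end{corollary}

\begin{proof}
In $\CC^n\oplus\ell^2$, follow $e_0,\dots,e_{m-1}$ by an orthonormal basis of $\ell^2$. The resulting sequence is not minimal and has error $\|T\|$. Since $\|\mathbf A\|\ge1$, it has Bessel bound $\|\mathbf A\|^2$. Now apply Theorem \ref{th:red}.
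\end{proof}

\begin{thebibliography}{99}

\bibitem{ACHVW} A. Aboud, E. Curl, S. N. Harding, M. Vaughan and E. S. Weber, \emph{The dual Kaczmarz algorithm}, Acta Appl. Math. 165 (2020), 133--148.

\bibitem{ABW} D. Alpay, C. Berner and E. S. Weber, \emph{The Kaczmarz algorithm in Hilbert $C^*$-modules}, arXiv:2508.13861 (2025).

\bibitem{BCHL} R. Balan, P. G. Casazza, C. Heil and Z. Landau, \emph{Deficits and excesses of frames}, Adv. Comput. Math. 18 (2003), 93--116.

\bibitem{BHJ} C. Berner, J. E. Herr and P. E. T. Jorgensen, \emph{Frame properties of effective stationary sequences}, arXiv:2611.03358 (2026).

\bibitem{CT} W. Czaja and J. H. Tanis, \emph{Kaczmarz algorithm and frames}, Int. J. Wavelets Multiresolut. Inf. Process. 11 (2013), 1350036; arXiv:1409.8310.

\bibitem{GBH} R. Gordon, R. Bender and G. T. Herman, \emph{Algebraic reconstruction techniques (ART) for three-dimensional electron microscopy and X-ray photography}, J. Theoret. Biol. 29 (1970), 471--481.

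\bibitem{HS} R. Haller and R. Szwarc, \emph{Kaczmarz algorithm in Hilbert space}, Studia Math. 169 (2005), 123--132.

\bibitem{K} S. Kaczmarz, \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Acad. Polon. Sci. Lett. A 35 (1937), 355--357.

\bibitem{KNZ} V. Kaftal, P. W. Ng and S. Zhang, \emph{Strong sums of projections in von Neumann factors}, J. Funct. Anal. 257 (2009), 2497--2529.

\bibitem{KM} S. Kwapie\'n and J. Mycielski, \emph{On the Kaczmarz algorithm of approximation in infinite-dimensional spaces}, Studia Math. 148 (2001), 75--86.

\bibitem{KP} S. Kwapie\'n and A. Pe\l czy\'nski, \emph{The main triangle projection in matrix spaces and its applications}, Studia Math. 34 (1970), 43--68.

\bibitem{Oss} R. Osserman, \emph{A sharp Schwarz inequality on the boundary}, Proc. Amer. Math. Soc. 128 (2000), 3513--3517.

\bibitem{O} P. Oswald, \emph{On the convergence rate of SOR: a worst case estimate}, Computing 52 (1994), 245--255.

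\bibitem{OZ} P. Oswald and W. Zhou, \emph{Convergence analysis for Kaczmarz-type methods in a Hilbert space framework}, Linear Algebra Appl. 478 (2015), 131--161.

\bibitem{P} V. P. Potapov, \emph{The multiplicative structure of $J$-contractive matrix functions}, Amer. Math. Soc. Transl. (2) 15 (1960), 131--243.

\bibitem{S} R. Szwarc, \emph{Kaczmarz algorithm in Hilbert space and tight frames}, Appl. Comput. Harmon. Anal. 22 (2007), 382--385.

\bibitem{YD} R. Yu and J. Diakonikolas, \emph{Tight convergence bounds for the classical Kaczmarz method}, arXiv:2609.32034 (2026).

\end{thebibliography}

\end{document}
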